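# Optimal Splitting Methods with Real Shifts for Complex Symmetric and Related Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MHSS and GPMHSS iterations solve $(W+iT)x=b$ by alternating two real shifted solves. We determine how well any method can do with such solves, in exact arithmetic and in the worst case. We consider block systems formed linearly from the identity and real symmetric matrices $W_1,\dots,W_g$. These matrices have arbitrary order, need not commute, and have spectra in given intervals on which the system is always nonsingular. For every prescribed sequence of real definite shifted solves and products, the least worst-case squared error is the value of an explicit semidefinite program. The lower bound covers nonlinear and randomized methods with any bounded number of right-hand sides per step, while a short linear recurrence comes arbitrarily close to it. For a periodic sequence, matrix inequalities of fixed size determine the optimal convergence factor. For $W+iT$ with alternating solves, no prescribed sequence of real shifts has a better factor than the infimum over two constant shifts. Closed forms are given for $W+iT$, under an explicit condition on the intervals, and for sums of $g$ positive definite matrices with common spectral bounds.

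**Keywords:** complex symmetric matrix, GPMHSS method, alternating direction method, optimal parameters, lower bound, semidefinite programming.

**AMS Subject Classification:** 65F10; 65Y20; 90C22.

## 1 Introduction

Our starting point is the linear system
$$Ax=b,\qquad A=W+iT, \tag{1.1}$$
with $W$ real symmetric positive definite and $T$ real symmetric positive semidefinite. Such systems arise, for instance, in structural dynamics and optical tomography [2].

The HSS iteration [4] requires a solve with a complex matrix. Bai, Benzi and Chen [2, 3] modified it so that both coefficient matrices are real. Dehghan, Dehghani-Madiseh and Hajarian [9] then gave each half-step its own parameter.

**The GPMHSS iteration method:** For $\alpha,\beta>0$ and a real symmetric positive definite matrix $P$, repeat
$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{1.2}$$

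Let the eigenvalues of $P^{-1}W$ and $P^{-1}T$ lie in $[\lambda_1,\lambda_2]$ and $[\mu_1,\mu_2]$. By [9], the convergence factor of (1.2) is at most
$$\tau(\alpha,\beta)=\max_{\lambda_1\le w\le\lambda_2}\frac{|\beta+iw|}{\alpha+w}\cdot\max_{\mu_1\le t\le\mu_2}\frac{|\alpha-it|}{\beta+t}, \tag{1.3}$$
and systems of order one attain this bound. The parameters used in [9] were found by experiment.

Scheme (1.2) is only one way of combining the results of the two solves. One can add relaxation, momentum or Krylov acceleration, or vary the shifts. What is the best that can be achieved, and are two shifts enough? For commuting matrices this leads to scalar approximation problems. We treat matrices that need not commute, and we allow any number of them in any block pattern. The results are as follows.

- For a prescribed sequence of real shifted solves, a semidefinite program gives the least worst-case error of all methods. A short linear recurrence comes arbitrarily close to it (Theorem 1).
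- For a periodic sequence, matrix inequalities of fixed size give the optimal convergence factor, and stationary iterations approach it (Theorem 2).
- If each matrix has a coefficient of rank one, as in (1.1), the choice of the shifts also becomes a convex problem. Varying them from sweep to sweep in a prescribed way does not improve the factor (Theorem 3).
- For (1.1), under an explicit condition on the intervals and shifts, the optimal factor and an optimal iteration have closed forms (Theorem 4). So does the optimal factor for cyclic solves with $g$ positive definite summands having common spectral bounds (Theorem 5).

For products with a single matrix, sharp lower bounds go back to Nemirovsky [16]. Performance estimation [5, 12, 18] finds the worst case of a *given* method by semidefinite programming, but optimizing over methods is then nonconvex in general [8]. Exact lower bounds [11] and convex design procedures [19] are known for gradient methods applied to one function. Briceño-Arias and Roldán [6] optimized a family of Peaceman–Rachford methods and obtained a cross-ratio factor, of which (4.1) is a complex analogue. We know of no published result giving the optimum over all methods for general block systems in several noncommuting matrices.

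Several ingredients are borrowed. The recurrence uses the Halmos dilation [13] and a least squares update of the kind found in indefinite filtering [14]. Enlarging the space in order to exploit spectral bounds also occurs in the theory of composites [15]. Hard examples that reveal one group of coordinates per step appear in [1, 11], and Lemma 4 adapts the rotation argument of [7, 10]. The Möbius normalization in Section 4 comes from ADI theory [20].

Section 2 presents the method and proves its optimality. Section 3 treats periodic sequences and the choice of shifts. Section 4 solves two cases explicitly, and Section 5 contains some remarks.

## 2 The Minimax Splitting Method

Fix $B_0,\dots,B_g\in\mathbb C^{m\times m}$, with $m_j=\operatorname{rank}B_j\ge1$ for $j\ge1$, and real numbers $a_j<a_j'$. Consider
$$B_0x+\sum_{j=1}^gB_jxW_j=b,\qquad x,b\in\mathbb C^{m\times n}. \tag{2.1}$$
This is the block system with matrix $B_0\otimes I+\sum_jB_j\otimes W_j$, with the blocks of $x$ and $b$ written as rows. An *instance* consists of an order $n$, real symmetric matrices $W_j$ with spectra in $[a_j,a_j']$, and a right-hand side with $\|b\|\le1$. Throughout, we assume that (2.1) is nonsingular for every instance, and we denote its solution by $x_\star$.

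System (1.1) corresponds to $m=1$, $(B_0,B_1,B_2)=(0,1,i)$, $W_1=P^{-1/2}WP^{-1/2}$ and $W_2=P^{-1/2}TP^{-1/2}$.

We write $\|\cdot\|$ for the Frobenius norm, $\|e\|_H^2=\operatorname{tr}(e^*He)$, $\langle G,H\rangle=\operatorname{tr}(GH)$ and $\operatorname{Re}N=(N+N^*)/2$. The Moore–Penrose inverse is $H^\dagger$. The relation $G\succeq H$ means that $G-H$ is Hermitian positive semidefinite.

### 2.1 Admissible methods

Put $W_j^+=W_j-a_jI$ and $W_j^-=a_j'I-W_j$. In a *step of type* $(j,\theta)$, where $\theta>0$, a method submits a batch of row vectors $f$. For each of them it receives
$$v=fR\quad\text{and}\quad vW_j,\qquad R=(\theta W_j^++\theta^{-1}W_j^-)^{-1}.$$
If $\theta^2=(a_j'+\alpha)/(a_j+\alpha)$, this is a solve with $\alpha I+W_j$, from which $vW_j$ follows without a further product. Every real shift $\alpha\notin[-a_j',-a_j]$ arises in this way. The value $\theta=1$ gives a product with $W_j$.

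A *schedule* is a sequence of types $(j_t,\theta_t)$, $t=1,\dots,k$. A *method* knows $b$, the $B_j$ and the intervals, and has access to the $W_j$ only through these steps. Its submissions and its output $\hat x$ may be arbitrary measurable functions of the earlier information and of random numbers. Its batch sizes must be bounded independently of $n$. Its error is the supremum of $(\mathbb E\|\hat x-x_\star\|^2)^{1/2}$ over all instances. Let $\mathcal E$ be the infimum of this error over all methods.

A *span method* is a deterministic method whose submissions and output rows lie in the complex span of the real and imaginary parts of the rows of $b$ and of the earlier answers.

### 2.2 The recurrence

Factor $B_j=U_jV_j$ with $U_j\in\mathbb C^{m\times m_j}$ and $V_j\in\mathbb C^{m_j\times m}$. Stack $x$ and auxiliary unknowns $y_j\in\mathbb C^{m_j\times n}$ into a matrix $s$ with $M=m+\sum_jm_j$ rows. Define small matrices $J$, $L$ and $C_j$ by
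$$Js=x,\qquad Ls=B_0x+\sum_jU_jy_j,\qquad C_js=\begin{pmatrix}C_j^+s\\C_j^-s\end{pmatrix}=\begin{pmatrix}y_j-a_jV_jx\\a_j'V_jx-y_j\end{pmatrix}.$$
Let $s_\star$ consist of $x_\star$ and $y_j=V_jx_\star W_j$. With $D_j=(W_j^+W_j^-)^{1/2}$ we have
$$Ls_\star=b,\qquad C_j^\pm s_\star=V_jx_\star W_j^\pm,\qquad C_j^+s_\star s_\star^*(C_j^-)^*=(V_jx_\star D_j)(V_jx_\star D_j)^*. \tag{2.2}$$
In particular $L$ is onto. Let the columns of $S$ be an orthonormal basis of $\ker L$.

Let $\mathbb H$ be the space of Hermitian matrices $G=\operatorname{diag}(G^0,G^1,\dots,G^g)$ with blocks of orders $\dim\ker L,m_1,\dots,m_g$. For a type $(j,\theta)$ put
$$\mathcal C(G)=C_jSG^0S^*C_j^*+\pi_\theta G^j\pi_\theta^*,\qquad\pi_\theta=\begin{pmatrix}\theta^{-1}I\\-\theta I\end{pmatrix}. \tag{2.3}$$
This is a $2\times2$ block matrix with blocks of order $m_j$. Its upper right block does not depend on $\theta$. The adjoint $\mathcal C^*(\Sigma)\in\mathbb H$ has block $S^*C_j^*\Sigma C_jS$ in position $0$, block $\pi_\theta^*\Sigma\pi_\theta$ in position $j$, and zeros elsewhere.

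A *link* of type $(j,\theta)$ is a pair
$$(H,H')=\big(Z+\mathcal C^*(\Sigma),\ Z+\mathcal C^*(\Sigma')\big), \tag{2.4}$$
where $Z\in\mathbb H$, the matrices $Z,\Sigma,\Sigma'$ are positive semidefinite, and $\Sigma,\Sigma'$ have the same diagonal blocks. The links form a convex cone.

We may assume that $\Sigma$ and $\Sigma'$ have rank at most $m_j$. To see this, diagonalize both by one congruence, subtract their common part $\Sigma_0$, and add $\mathcal C^*(\Sigma_0)$ to $Z$. The ranks then equal the numbers of negative and positive eigenvalues of $\Sigma'-\Sigma$. Both numbers are at most $m_j$, because this matrix has a zero diagonal block of order $m_j$.

Hence $\Sigma=E^*E$ and $\Sigma'=F^*F$, where $E=[E_+,E_-]$ and $F=[F_+,F_-]$ have square blocks. Since $E_\pm^*E_\pm=F_\pm^*F_\pm$, there are unitary matrices $\Omega_\pm$ with $F_\pm=\Omega_\pm E_\pm$.

**The minimax splitting (MS) iteration method:** Store $s$, with $Ls=b$, and matrices $z_j\in\mathbb C^{m_j\times n}$ together with $z_jW_j$. Initially $z_j=0$. In a step of type $(j,\theta)$ with link $(H,H')$, compute
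$$\begin{cases}h=EC_js,\qquad w=E\pi_\theta z_j,\qquad v=(\theta h+wW_j^-)R,\\ h'=\Omega_-h+(\Omega_+-\Omega_-)vW_j^+,\qquad w'=\Omega_-w+\theta^{-1}(\Omega_+-\Omega_-)v,\\ s\leftarrow s+S(H'^{\,0})^\dagger(FC_jS)^*(h'-FC_js),\\ z_j\leftarrow z_j+(H'^{\,j})^\dagger(F\pi_\theta)^*(w'-F\pi_\theta z_j).\end{cases} \tag{2.5}$$
The output is $\hat x=Js$.

The products $wW_j^-$, $vW_j^+$ and the new $z_jW_j$ are linear combinations of stored vectors and answers. So a step submits only $m_j$ vectors, and $m+3\sum_jm_j$ vectors are kept between steps. For (1.1) this is one solve per half-step, as in (1.2).

### 2.3 Optimality

For $G,G'\in\mathbb H$ and a given type, write $G\to G'$ if
$$G\succeq G'\succeq0\quad\text{and}\quad\mathcal C(G)\succeq\Lambda\succeq\mathcal C(G')\ \text{ for some }\Lambda=\operatorname{diag}(\Lambda^+,\Lambda^-). \tag{2.6}$$
A *chain* is a sequence $G_0\to G_1\to\dots\to G_k$ of positive semidefinite elements of $\mathbb H$ whose $t$-th arrow has type $(j_t,\theta_t)$.

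**Theorem 1.** *For every schedule, $\mathcal E^2$ is the maximum of $\operatorname{tr}(JSG_k^0S^*J^*)$ over all chains and all Hermitian matrices $\Gamma$ of order $M$ such that $\operatorname{tr}(L\Gamma L^*)\le1$ and*
$$\Gamma\succeq SG_0^0S^*,\qquad C_j^+\Gamma(C_j^-)^*\succeq G_0^j\quad(1\le j\le g). \tag{2.7}$$
*For every $\varepsilon>\mathcal E$ there is an MS method, with coefficients independent of the instance, whose error is at most $\varepsilon$.*

The size of this program is linear in $k$ and independent of $n$. The proof shows that links produce methods, that chains produce hard instances, and that the two notions are dual.

Define the errors $e^0=S^*(s-s_\star)$ and $e^j=(z_j-V_jx_\star)D_j$, and put $\mathcal V_H=\sum_{j=0}^g\|e^j\|_{H^j}^2$.

**Lemma 1.** *The value of $\mathcal V_{H'}$ after step (2.5) is at most the value of $\mathcal V_H$ before it.*

*Proof.* Drop the index $j$ from $W_j^\pm$ and $D_j$. The matrix
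$$\Pi=\begin{pmatrix}\theta W^+R&DR\\DR&\theta^{-1}W^-R\end{pmatrix}$$
is an orthogonal projector, since in an eigenbasis of $W_j$ it splits into symmetric $2\times2$ blocks of trace one and determinant zero. Direct multiplication gives
$$[W^+,\theta^{-1}D]\,\Pi=[W^+,\theta^{-1}D],\qquad[W^-,-\theta D]\,\Pi=0,\qquad[h,wD]\,\Pi=[vW^+,\theta^{-1}vD].$$
The map $\mathcal U(f)=\Omega_+f\Pi+\Omega_-f(I-\Pi)$ is a linear isometry. Put
$$p=[C_js,\ \pi_\theta z_jD],\qquad p_\star=[C_js_\star,\ \pi_\theta V_jx_\star D].$$
By (2.2) and the first two identities, $\mathcal U(Ep_\star)=Fp_\star$. By the third, $\mathcal U(Ep)=[h',w'D]$. Therefore $[\eta^0,\eta^j]:=[h',w'D]-Fp_\star$ satisfies
$$\|\eta^0\|^2+\|\eta^j\|^2=\|E(p-p_\star)\|^2=\mathcal V_{\mathcal C^*(\Sigma)}. \tag{2.8}$$

Let $\Phi_0=FC_jS$ and $\Phi_j=F\pi_\theta$. For $l\in\{0,j\}$ we have $H'^{\,l}=Z^l+\Phi_l^*\Phi_l$, and the new error is
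$$\tilde e^l=e^l+(H'^{\,l})^\dagger\Phi_l^*(\eta^l-\Phi_le^l).$$
The range of $\Phi_l^*$ lies in that of $H'^{\,l}$, so $H'^{\,l}\tilde e^l=Z^le^l+\Phi_l^*\eta^l$. Taking the inner product with $\tilde e^l$ and using the Cauchy–Schwarz inequality, we obtain
$$\|\tilde e^l\|_{H'^{\,l}}^2\le\|e^l\|_{Z^l}^2+\|\eta^l\|^2 .$$
The other errors and their weights do not change. Summation and (2.8) complete the proof. $\square$

**Lemma 2.** *Let $G,G'\succeq0$. Then $G\to G'$ if and only if $\langle G',H'\rangle\le\langle G,H\rangle$ for all links of the same type.*

*Proof.* The inequality reads
$$\langle G-G',Z\rangle+\langle\mathcal C(G),\Sigma\rangle-\langle\mathcal C(G'),\Sigma'\rangle\ge0 .$$
Varying $Z$ gives the condition $G\succeq G'$. The pairs $(\Sigma,\Sigma')$ form the intersection of a product of semidefinite cones with a subspace that contains the interior point $(I,I)$. The dual of this intersection is therefore the sum of that product and the orthogonal complement of the subspace. The complement consists of the pairs $(\Lambda,-\Lambda)$ with $\Lambda$ block diagonal. So $(\mathcal C(G),-\mathcal C(G'))$ lies in the dual cone exactly when the second condition in (2.6) holds. $\square$

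**Lemma 3.** *Let a chain and $\Gamma$ satisfy (2.7). Then there are real symmetric $W_j$ with spectra in $[a_j,a_j']$, a right-hand side $b$, and coordinate subspaces $\mathcal F_0\subset\dots\subset\mathcal F_k$ such that:*

1. *the rows of $b$ lie in $\mathcal F_0$;*
2. *in step $t$, the answers to any $f\in\mathcal F_{t-1}$ lie in $\mathcal F_t$;*
3. *$s_\star s_\star^*=\Gamma$ and $s_\star Os_\star^*=SG_k^0S^*$, where $O$ is the orthogonal projector onto $\mathcal F_k^\perp$.*

*Proof.* We first construct Hermitian matrices $W_j$. Put $G_{k+1}=0$, and choose $s_0,\dots,s_{k+1}$, each with $4M$ columns, such that
$$s_0s_0^*=\Gamma-SG_0^0S^*,\qquad s_ts_t^*=S(G_{t-1}^0-G_t^0)S^*\quad(t\ge1).$$
Let $s_\star=[s_0,\dots,s_{k+1}]$, $x_\star=Js_\star$ and $b=Ls_\star$. Let $\mathcal F_t$ consist of the vectors supported on the column groups $0,\dots,t$. Then property 3 holds, and so does property 1, because $Ls_t=0$ for $t\ge1$. Fix $j$. We need a matrix $W_j$ with property 2 and with $C_j^+s_\star=V_jx_\star W_j^+$. These equations, for all $j$, make $x_\star$ a solution of (2.1).

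*Additional columns.* Choose square matrices $\xi_t$ with
$$\xi_0\xi_0^*=C_j^+\Gamma(C_j^-)^*-G_0^j,\qquad\xi_t\xi_t^*=G_{t-1}^j-G_t^j\quad(t\ge1).$$
Call $t$ *active* if $1\le t\le k$ and $j_t=j$. Let $\vartheta_t=\theta_t$ for active $t$, and $\vartheta_t=1$ otherwise. Put
$$p_t=[C_js_t,\ \pi_{\vartheta_t}\xi_t],\qquad p=[p_0,\dots,p_{k+1}]=\begin{pmatrix}p^+\\p^-\end{pmatrix}.$$
The upper right block of $p_tp_t^*$ is $C_j^+s_ts_t^*(C_j^-)^*-\xi_t\xi_t^*$. These blocks telescope, so $p^+(p^-)^*=0$. Likewise, for active $t$, the matrices $\sum_{l>t}p_lp_l^*$ and $\mathcal C(G_t)$ have the same upper right block.

*Cuts.* For active $t$, (2.6) gives $p_tp_t^*=\Delta_1+\Delta_2$ with
$$\Delta_1=\mathcal C(G_{t-1})-\Lambda\succeq0,\qquad\Delta_2=\Lambda-\mathcal C(G_t)\succeq0 .$$
Thus $p_t$ equals $[\Delta_1^{1/2},\Delta_2^{1/2},0]$ times a unitary matrix, and some orthogonal projector $o_t$ satisfies $p_t(I-o_t)p_t^*=\Delta_2$. Define the cut
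$$O_t=\operatorname{diag}(I,\dots,I,o_t,0,\dots,0),$$
with $o_t$ in position $t$. The matrix $p(I-O_t)p^*$ has the same upper right block as $\Delta_2+\mathcal C(G_t)=\Lambda$. Hence $p^+(I-O_t)(p^-)^*=0$.

The cuts, together with $0$ and $I$, are nested projectors. Each difference $O'$ of two consecutive ones satisfies $p^+O'(p^-)^*=0$. Let $\mathcal P^+$ be spanned by the rows of all the matrices $p^+O'$, and let $\mathcal P^-=(\mathcal P^+)^\perp$. Both spaces are invariant under every cut, and $\mathcal P^\pm$ contains the rows of $p^\pm$.

*The matrix.* Reorder the columns so that those coming from $s_\star$ are first. Put $\Theta=\operatorname{diag}(\vartheta_tI)$ and $K_\theta=\operatorname{diag}(\theta I,\Theta)$. For every $\theta>0$, the spaces $\mathcal P^+K_\theta$ and $\mathcal P^-K_\theta^{-1}$ are orthogonal complements. Let $\Pi$ be the orthogonal projector onto $\mathcal P^+K_1$, let $\Pi_{11}$ be its leading block, and set
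$$W_j=a_jI+(a_j'-a_j)\Pi_{11}.$$
Its spectrum lies in $[a_j,a_j']$. Suppose that
$$[u^+,\eta\Theta^{-1}]\in\mathcal P^+,\qquad[u^-,-\eta\Theta]\in\mathcal P^-. \tag{2.9}$$
Then $[u^++u^-,0]\,\Pi=[u^+,\eta]$. Hence $u^\pm=vW_j^\pm$, where $v=(u^++u^-)/(a_j'-a_j)$. Corresponding rows of $p^+$ and $p^-$ have the form (2.9), which gives $C_j^\pm s_\star=V_jx_\star W_j^\pm$.

*Property 2.* Let $t$ be active, $\theta=\theta_t$ and $f\in\mathcal F_{t-1}$. There is a unique decomposition
$$[f,0]=f^+K_\theta+f^-K_\theta^{-1},\qquad f^\pm\in\mathcal P^\pm .$$
The diagonal matrix $K_\theta$ equals $\theta I$ on all columns of $p_t$, so it commutes with $O_t$. Also $O_t$ fixes $[f,0]$ and preserves $\mathcal P^\pm$. By uniqueness, $f^\pm O_t=f^\pm$. The vectors $f^\pm$ have the form (2.9), so their leading parts are $vW_j^\pm\in\mathcal F_t$, with $v(\theta W_j^++\theta^{-1}W_j^-)=f$. Both $v$ and $vW_j$ are linear combinations of these leading parts.

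Finally, write $W_j=X+iY$ with $X,Y$ real. Replace $W_j$ by $\begin{pmatrix}X&Y\\-Y&X\end{pmatrix}$, $s_\star$ by $[s_\star,-is_\star]/\sqrt2$, and $\mathcal F_t$ by $\mathcal F_t\oplus\mathcal F_t$. The matrices become real symmetric, and all the properties are preserved. $\square$

As a consequence, there is a constant $K$ such that
$$\Gamma\succeq0\ \text{ and }\ C_j^+\Gamma(C_j^-)^*\succeq0\ \text{ for all }j\quad\Longrightarrow\quad\operatorname{tr}\Gamma\le K\operatorname{tr}(L\Gamma L^*). \tag{2.10}$$
Indeed, if $\operatorname{tr}(L\Gamma L^*)=0$, then Lemma 3 with $k=0$ and $G_0=0$ gives an instance with $b=0$. Nonsingularity forces $\Gamma=0$, and (2.10) follows by compactness. By (2.2), $\|s_\star\|^2\le K\|b\|^2$ for every instance.

**Lemma 4.** *If an instance has properties 1 and 2 of Lemma 3, then $\mathcal E\ge\|x_\star O\|$.*

*Proof.* Fix a method and condition on its random numbers. By separating real and imaginary parts, we may assume that it submits at most $d$ vectors in total, all of them real. Let $Q$ be a Haar distributed orthogonal matrix on $\mathbb R^n\otimes\mathbb R^N$. Run the method on the matrices $Q^T(W_j\otimes I)Q$ and the right-hand side $(b\otimes e_1)Q$. The solution is $(x_\star\otimes e_1)Q$.

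We reveal $Q$ on a growing real subspace $\mathcal L$, beginning with $\mathcal F_0\otimes e_1$. In each step we first add to $\mathcal L$ the vectors $fQ^T$, for the submitted $f$, one at a time. We then add their images under $R\otimes I$ and $RW_j\otimes I$. The revealed data determine everything the method sees.

By invariance of the Haar measure, the restriction of $Q$ to $\mathcal L^\perp$, conditioned on the revealed data, is a uniformly distributed isometry onto $(\mathcal LQ)^\perp$. So whenever $fQ^T\notin\mathcal L$, the new direction is uniform in $\mathcal L^\perp$. It can be generated by adding a fresh standard Gaussian vector to $\mathcal L$.

Draw $d$ such Gaussian vectors in advance, and let $\mathcal N\subset\mathbb R^N$ be the span of their $dn$ components in $\mathbb R^N$. By property 2 and induction, after step $t$ we have
$$\mathcal L\subset\mathcal F_t\otimes e_1+\mathbb R^n\otimes\mathcal N .$$
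The final $\mathcal L$ is therefore orthogonal to $\mathcal F_k^\perp\otimes\mathcal N^\perp$. Changing the sign of $Q$ on $\mathcal L^\perp$ preserves both its conditional law and the output. Hence the mean squared error is at least
$$\mathbb E\operatorname{dist}(x_\star\otimes e_1,\mathcal L+i\mathcal L)^2\ge\|x_\star O\|^2\,\mathbb E\operatorname{dist}(e_1,\mathcal N)^2\ge\|x_\star O\|^2\,(1-dn/N).$$
The worst case is at least this average, and $N$ is arbitrary. $\square$

*Proof of Theorem 1.* By (2.10)  the feasible set is compact. Lemmas 3 and 4 show that $\mathcal E^2$ is at least the maximum.

Let $\gamma$ exceed the maximum. We claim that there are matrices $N_j\in\mathbb C^{m_j\times m_j}$ and links $(H_t,H_t')$, $1\le t\le k$, such that
$$Y:=\gamma L^*L-\sum_j\operatorname{Re}\big((C_j^-)^*N_jC_j^+\big)\succ0,\qquad\operatorname{Re}N_j\succ0,\qquad H_t'\succ H_{t+1}\quad(0\le t\le k), \tag{2.11}$$
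where
$$H_0'=\operatorname{diag}(S^*YS,\operatorname{Re}N_1,\dots,\operatorname{Re}N_g),\qquad H_{k+1}=\operatorname{diag}(S^*J^*JS,0,\dots,0).$$

Make (2.11) homogeneous by multiplying $\gamma L^*L$ and $H_{k+1}$ by a real variable $\lambda$ and adding the inequality $\lambda>0$. Suppose there is no solution. Separation from the open cone of positive definite tuples gives positive semidefinite multipliers $\mu,\Gamma',\Xi_j,G_t$, not all zero, with
$$\mu\lambda+\langle\Gamma',Y\rangle+\sum_j\langle\Xi_j,\operatorname{Re}N_j\rangle+\sum_{t=0}^k\langle G_t,H_t'-H_{t+1}\rangle\le0$$
for all $\lambda$, all $N_j$ and all links.

Varying one link at a time, Lemma 2 shows that the $G_t$ form a chain. Put $\Gamma=\Gamma'+SG_0^0S^*$. Varying $N_j$ gives $C_j^+\Gamma(C_j^-)^*=\Xi_j+G_0^j$, so (2.7) holds. Varying $\lambda$ gives
$$\operatorname{tr}(JSG_k^0S^*J^*)=\mu+\gamma\operatorname{tr}(L\Gamma L^*).$$
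If $\operatorname{tr}(L\Gamma L^*)=0$, then $\Gamma=0$ by (2.10), and all multipliers vanish. Otherwise, scaling gives a feasible point of value at least $\gamma$. Both cases are impossible, which proves the claim.

Start the MS method at the minimizer $s$ of $\|s\|_Y$ subject to $Ls=b$. This minimizer is a fixed small matrix times $b$, and it satisfies $\|s-s_\star\|_Y\le\|s_\star\|_Y$. By (2.2), the initial errors obey
$$\mathcal V_{H_0'}\le\|s_\star\|_Y^2+\sum_j\|V_jx_\star D_j\|_{\operatorname{Re}N_j}^2=\gamma\|b\|^2 .$$
Lemma 1 and (2.11) then give $\|\hat x-x_\star\|^2=\mathcal V_{H_{k+1}}\le\gamma\|b\|^2$ after the last step. $\square$

## 3 The Stationary Iteration and Its Parameters

A *sweep* is a schedule of $\ell$ steps in which every index $j$ occurs. Let $\mathcal E_k$ be the value of $\mathcal E$ for $k$ repetitions of the sweep. Let $\rho$ be the largest $r\ge0$ for which there is a chain
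$$G_0\to G_1\to\dots\to G_\ell=r^2G_0,\qquad G_0\ne0 . \tag{3.1}$$
The value $r=0$ is feasible, and the maximum exists by compactness. A *cycle with ratio* $r>0$ is a family of links $(H_t,H_t')$ for the steps of the sweep such that
$$H_{t+1}\prec H_t'\quad(1\le t<\ell),\qquad H_1\prec r^2H_\ell' . \tag{3.2}$$

**Theorem 2.** *For every sweep, $\rho<1$, and $\mathcal E_k\ge c\rho^k$ for some $c>0$ and all $k\ge1$. A cycle with ratio $r$ exists if and only if $r>\rho$. Repeating its links gives a stationary MS iteration whose error after $k$ sweeps is at most $Cr^k$, with $C$ independent of $k$ and of the instance. In particular, $\lim_k\mathcal E_k^{1/k}=\rho$.*

The block $G_k^0$ describes the uncertainty in all of $s_\star$, whereas $\mathcal E$ concerns only $x_\star$. The next lemma connects the two.

**Lemma 5.** *There is a constant $K'$, depending only on the coefficient matrices and the intervals, with the following property. If a span method has error $\varepsilon$, then $\operatorname{tr}G_k^0\le K'\varepsilon^2$ at every feasible point of the program in Theorem 1.*

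*Proof.* On the instance of Lemma 3 the output satisfies $\hat xO=0$, so $\|x_\star O\|\le\varepsilon$. Now replace a single $W_j$ by $(I-2O)W_j(I-2O)$. By property 2, the method receives the same answers and returns the same $\hat x$.

In both systems the residual of $\hat x$ is bounded by a constant times $\varepsilon$. The two residuals differ by $2B_j\hat xW_jO$. Since $\|\hat x-x_\star\|\le\varepsilon$, the matrix $U_jy_jO=B_jx_\star W_jO$ is also bounded by a constant times $\varepsilon$. Each $U_j$ is injective, and $\operatorname{tr}G_k^0=\|s_\star O\|^2$. $\square$

*Proof of Theorem 2.* Clearly $\rho\le1$. If $r=1$ in (3.1), all $G_t$ are equal and each $\mathcal C(G_0)$ is block diagonal. Then $\Gamma=SG_0^0S^*$ satisfies $C_j^+\Gamma(C_j^-)^*=G_0^j$ and $L\Gamma=0$. By (2.10), $G_0=0$, a contradiction.

For the lower bound we may assume $\rho>0$. Take a chain (3.1) with $r=\rho$, and extend it by $G_{t+\ell}=\rho^2G_t$. We have $G_0^0\ne0$. Otherwise each $\Lambda\succeq0$ in (2.6) would annihilate all vectors $(\theta v;\theta^{-1}v)$. Being block diagonal, it would vanish, and then all blocks $G_\ell^j$ would vanish too.

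Let $\Gamma_0$ be the mean of $ss^*$ for $s=(x;w_1V_1x;\dots;w_gV_gx)$, where $x$ is uniform on the unit sphere of $\mathbb C^m$, $w_j$ is uniform on $[a_j,a_j']$, and all are independent. Since the $V_j$ are onto, $\Gamma_0$ and all $C_j^+\Gamma_0(C_j^-)^*$ are positive definite. Thus a multiple of $\Gamma_0$ satisfies (2.7). After one rescaling, independent of $k$, the extended chain is feasible in Theorem 1. MS methods are span methods, so Theorem 1 and Lemma 5 give $\mathcal E_k\ge c\rho^k$.

Suppose that no cycle with ratio $r$ exists. Separation gives positive semidefinite $G_0,\dots,G_{\ell-1}$, not all zero, such that with $G_\ell=r^2G_0$
$$\sum_{t=1}^\ell\big(\langle G_t,H_t'\rangle-\langle G_{t-1},H_t\rangle\big)\le0 \tag{3.3}$$
for all links. By Lemma 2 these matrices form a chain (3.1), so $r\le\rho$.

Conversely, suppose that a cycle with ratio $r$ exists. Then $H_\ell'\succ0$, and by Lemma 1 each sweep multiplies $\mathcal V_{H_\ell'}$ by at most $r^2$. With the start $s=L^\dagger b$, its initial value is uniformly bounded by (2.10). So the error is at most $Cr^k$, and the lower bound gives $r\ge\rho$. Since (3.2) is strict, the same holds for a slightly smaller ratio. Hence $r>\rho$. $\square$

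Thus $\rho$ and a nearly optimal iteration can be found by bisection, with a convex problem of fixed size at each stage.

We next let the shifts vary. Assume that $m_j=1$ for all $j$, and fix the order $j_1,\dots,j_\ell$. Let $\rho^\circ$ be the infimum of $\rho$ over $\theta_1,\dots,\theta_\ell>0$. In (2.4) write
$$\Sigma=\begin{pmatrix}\sigma_+&\zeta\\\bar\zeta&\sigma_-\end{pmatrix},\qquad\Sigma'=\begin{pmatrix}\sigma_+&\zeta'\\\bar\zeta'&\sigma_-\end{pmatrix}.$$
Define a *free link* by (2.4) with two changes. First, we require
$$\sigma_\pm>0,\qquad\max\{|\zeta|,|\zeta'|\}\le\sigma\le\sqrt{\sigma_+\sigma_-}$$
for a new variable $\sigma$. Second, the blocks $\pi_\theta^*\Sigma\pi_\theta$ and $\pi_\theta^*\Sigma'\pi_\theta$ are replaced by $2\sigma-2\operatorname{Re}\zeta$ and $2\sigma-2\operatorname{Re}\zeta'$. Free links do not involve $\theta$, and they form a convex cone.

**Theorem 3.** *Let $m_j=1$ for all $j$, and fix the order of a sweep.*

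*(a) A cycle of free links with ratio $r$ exists if and only if $r>\rho^\circ$. Every such cycle is an ordinary cycle for the parameters $\theta_t=(\sigma_+/\sigma_-)^{1/4}$ read off from its links.*

*(b) There is $c>0$ such that $\mathcal E\ge c(\rho^\circ)^k$ for every schedule of $k$ sweeps in this order, however its $k\ell$ parameters are prescribed. The same bound holds for span methods that choose each parameter from the earlier answers.*

*Proof.* Given a free link, put $\theta=(\sigma_+/\sigma_-)^{1/4}$. Replace $\sigma_\pm$ by $\sigma\theta^{\pm2}\le\sigma_\pm$, and move the excess into $Z^0$. The new matrices $\Sigma,\Sigma'$ are positive semidefinite, and $\pi_\theta^*\Sigma\pi_\theta=2\sigma-2\operatorname{Re}\zeta$, with the analogous identity for $\Sigma'$. So the free link is a link of type $(j,\theta)$.

Conversely, a link with any $\theta$ and with $\sigma_\pm>0$ is a free link. Take $\sigma=\sqrt{\sigma_+\sigma_-}$ and add $\sigma_+\theta^{-2}+\sigma_-\theta^2-2\sigma\ge0$ to $Z^j$. Every link is a limit of such links. Part (a) now follows from Theorem 2.

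For (b), assume $\rho^\circ>0$. There is no free cycle with ratio $\rho^\circ$. Separation gives (3.3) with $r=\rho^\circ$ for all free links, and hence for all links with all parameters. By Lemma 2, one fixed sequence $G_0,\dots,G_\ell=(\rho^\circ)^2G_0$ is a chain for every choice of the parameters. Its periodic extension is therefore a chain for every schedule in the given order. The lower bound of Theorem 2 applies to it with a constant independent of the parameters.

In Lemma 3, $b$ and $s_\star$ depend only on this chain and on $\Gamma$. The answers of step $t$ to vectors in $\mathcal F_{t-1}$ involve only the range of the cut $O_t$, so they depend only on $\theta_1,\dots,\theta_t$. Running an adaptive span method thus determines $\theta_1,\theta_2,\dots$ successively. On the resulting instance the method follows exactly this schedule, and the proof of Lemma 5 applies unchanged. $\square$

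For (1.1) with alternating solves, $\ell=2$. In this sense two constant shifts, as introduced in [9], are enough, although the optimization may select shifts that are not positive.

## 4 Explicit Results

### 4.1 Example 1: complex symmetric systems

Consider (1.1) with alternating solves, where $0<\lambda_1<\lambda_2$ and $0\le\mu_1<\mu_2$. For $t\ge0$, respectively $t>0$, define the angles
$$\delta(t)=\arg\frac{\lambda_1+it}{\lambda_2+it},\qquad\delta'(t)=\arg\frac{\mu_1+it}{\mu_2+it}.$$
Both lie in $[0,\pi/2)$. Put
$$\chi=\frac{(\lambda_1+i\mu_2)(\lambda_2+i\mu_1)}{(\lambda_2+i\mu_2)(\lambda_1+i\mu_1)},\qquad u=\frac{\sqrt\chi-1}{\sqrt\chi+1}, \tag{4.1}$$
with the principal root. Since $|\arg\chi|<\pi/2$ and $\chi\ne1$, we have $0<|u|<1$.

By equality of cross ratios, there is a Möbius map $\psi$ sending $\lambda_1,\lambda_2,-i\mu_1,-i\mu_2$ to $-u,u,-1,1$. Its zero and pole are finite, since otherwise the segments $[\lambda_1,\lambda_2]$ and $-i[\mu_1,\mu_2]$ would have the same midpoint. Write
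$$\psi(z)=\nu\,\frac{z-z_0}{z-z_\infty}.$$
For $\alpha,\beta>0$ define
$$c_1=-\frac{u}{\psi(-\alpha)},\quad c_2=-\psi(i\beta),\quad\omega_1=\frac{(1-c_1)(\lambda_2+\alpha)}{\lambda_2-z_\infty},\quad\omega_2=\frac{(1-c_2)(\mu_2+\beta)}{i\mu_2+z_0},$$
and let $\mathcal R(x,y;z)=b-Wx-iTy+zP(x-y)$.

**The corrected GPMHSS iteration method:** Start from $x^{(-\frac12)}=x^{(0)}=d^{(0)}=0$ and repeat
$$\begin{cases}d^{(k+\frac12)}=\mathcal R(x^{(k-\frac12)},x^{(k)};z_\infty)-\nu c_2\,d^{(k)},\\ (\alpha P+W)(x^{(k+\frac12)}-x^{(k-\frac12)})=\omega_1d^{(k+\frac12)},\\ d^{(k+1)}=\mathcal R(x^{(k+\frac12)},x^{(k)};z_0)-(u/\nu)c_1\,d^{(k+\frac12)},\\ (\beta P+T)(x^{(k+1)}-x^{(k)})=\omega_2d^{(k+1)}.\end{cases} \tag{4.2}$$
This uses the same two solves as (1.2). The products with $W$ and $T$ can be accumulated from them.

**Theorem 4.** *(a) $\rho^\circ\ge|u|$.*

*(b) Let $|c_1|,|c_2|<1$ and $r>\max\{|u|,|c_1|,|c_2|\}$. Then (4.2) satisfies $\|x^{(k)}-x_\star\|_P\le Cr^k\|b\|_{P^{-1}}$, with $C$ depending only on the intervals, $\alpha$, $\beta$ and $r$.*

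*(c) The inequalities $|c_2|\le|u|$ and $|c_1|\le|u|$ are equivalent, respectively, to*
$$2\delta(\beta)+\delta(\mu_1)+\delta(\mu_2)\ge\pi,\qquad2\delta'(\alpha)+\delta'(\lambda_1)+\delta'(\lambda_2)\ge\pi. \tag{4.3}$$
*If both hold, then $\rho^\circ=|u|$, and (4.2) attains this optimal factor.*

*Proof.* By a change of variables we may take $P=I$.

(a) The space $\ker L$ contains the vectors $(1;z;iz)$. Choose linear coordinates on it in which this vector is proportional to $(1;\psi(z))$. The map $C_1$ sends the vectors $(1;\pm u)$ to the two coordinate axes, and $C_2$ does the same with $(1;\pm1)$. In these coordinates take
$$G_0^0=I,\qquad G_1^0=\operatorname{diag}(1,|u|^2),\qquad G_2^0=|u|^2I,$$
and let all other blocks be zero. The matrix $G_1^0$ is the mean of the outer products of the vectors $(1;\pm u)$. The matrix $G_2^0$ is a multiple of the corresponding mean for $(1;\pm1)$. So $\mathcal C(G_t)$ is diagonal at step $t=1,2$, and (3.1) holds with $r=|u|$ for all shifts.

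(b) Let $X(w)$ be the real Möbius map sending $\lambda_1,\lambda_2,-\alpha$ to $-1,1,\infty$. Let $Y(t)$ do the same for $\mu_1,\mu_2,-\beta$. Comparing values at three points gives
$$\psi(w)=u\,\frac{X-c_1}{1-c_1X},\qquad\frac1{\psi(-it)}=\frac{Y-c_2}{1-c_2Y}.$$
Comparing zeros, poles and the values at $\lambda_2$ and $\mu_2$, we then find
$$\omega_1\frac{w-z_\infty}{w+\alpha}=1-c_1X,\qquad\omega_1\frac{w-z_0}{w+\alpha}=\frac u\nu(X-c_1),$$
$$\omega_2\frac{it+z_0}{t+\beta}=1-c_2Y,\qquad\omega_2\frac{it+z_\infty}{t+\beta}=\nu(Y-c_2).$$
From now on $X$ and $Y$ denote the symmetric contractions $X(W)$ and $Y(T)$. Put
$$q_k=\omega_1^{-1}(\alpha I+W)(x^{(k-\frac12)}-x_\star),\qquad q_k'=\omega_2^{-1}(\beta I+T)(x^{(k)}-x_\star),\qquad q_{-1}'=q_0' .$$
Then $d^{(k+\frac12)}=q_{k+1}-q_k$ and $d^{(k)}=q_k'-q_{k-1}'$, and (4.2) becomes
$$q_{k+1}-c_1Xq_k=-\nu(Yq_k'-c_2q_{k-1}'),\qquad q_{k+1}'-c_2Yq_k'=-\frac u\nu(Xq_{k+1}-c_1q_k).$$
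The generating functions $q(\zeta)=\sum_{k\ge0}q_k\zeta^k$ and $q'(\zeta)=\sum_{k\ge0}q_k'\zeta^k$ satisfy
$$\begin{pmatrix}I&\zeta\nu\Phi_2\\(u/\nu)\Phi_1&I\end{pmatrix}\begin{pmatrix}(I-\zeta c_1X)q\\(I-\zeta c_2Y)q'\end{pmatrix}=\begin{pmatrix}q_0+\zeta\nu c_2q_0'\\q_0'+(u/\nu)Xq_0\end{pmatrix},$$
where $\Phi_1=(X-\zeta c_1I)(I-\zeta c_1X)^{-1}$ and $\Phi_2=(Y-\zeta c_2I)(I-\zeta c_2Y)^{-1}$.

For real $x$ we have $|1-\eta x|^2-|x-\eta|^2=(1-x^2)(1-|\eta|^2)$. Hence $\Phi_1$ and $\Phi_2$ are contractions when $|\zeta|\le1/r$. The Schur complement $I-\zeta u\Phi_2\Phi_1$ then has an inverse of spectral norm at most $(1-|u|/r)^{-1}$. So $q'$ is analytic on this disc and bounded there by a constant times $\|b\|$. Cauchy's estimate proves (b).

(c) Comparing zeros and poles,
$$\frac{\lambda_1-z}{\lambda_2-z}=k_0\,\frac{\psi(z)+u}{\psi(z)-u}$$
for a constant $k_0$. At $z=-i\mu_2$ the right side is $k_0\sqrt\chi$, so $\arg k_0=(\delta(\mu_1)+\delta(\mu_2))/2$. At $z=i\beta$ the left side has argument $-\delta(\beta)$. Finally, $|\psi|\le|u|$ holds exactly when $(\psi+u)/(\psi-u)$ has nonpositive real part. This gives the first condition in (4.3).

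The second condition follows in the same way from the fact that $(\mu_1-iz)/(\mu_2-iz)$ is a constant multiple of $(1+\psi)/(1-\psi)$. The last assertion follows from (a), (b) and Theorem 2. $\square$

The angle $\delta(\beta)$ is largest at $\beta=\sqrt{\lambda_1\lambda_2}$. For $\mu_1>0$, the angle $\delta'(\alpha)$ is largest at $\alpha=\sqrt{\mu_1\mu_2}$. So each shift is taken from the spectrum of the *other* matrix. With this choice, (4.3) holds for fixed $\lambda_1,\mu_1>0$ as soon as $\lambda_2$ and $\mu_2$ are large enough. Indeed, $\delta(\beta)$ and $\delta'(\alpha)$ tend to $\pi/2$, while $\delta(\mu_1)$ and $\delta'(\lambda_1)$ have positive limits.

For a comparison with (1.2), let both intervals be $[a,1/a]$ and put $\kappa=a^{-2}$. With $\alpha=\beta=1$, condition (4.3) reads $2\arctan a+\arctan a^2\le\pi/4$. This holds for $\kappa\ge9$, because $2\arctan\frac13+\arctan\frac17=\frac\pi4$. Then
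$$\rho^\circ=\frac{\sqrt{\kappa^2+1}-\sqrt{2\kappa}}{\sqrt{\kappa^2+1}+\sqrt{2\kappa}},\qquad\text{whereas}\qquad\min_{\alpha,\beta>0}\tau(\alpha,\beta)=\frac{\kappa+1}{(\sqrt\kappa+1)^2}.$$
To verify the second formula, note that the first factor in (1.3) is at least
$$\frac{|\beta+ia|+|1+ia\beta|}{(\alpha+a)+(a\alpha+1)}\ge\frac{1+\beta}{1+\alpha}\cdot\frac{\sqrt{1+a^2}}{1+a}.$$
The second factor obeys the same bound with $\alpha$ and $\beta$ interchanged, and equality holds at $\alpha=\beta=1$. For $\kappa=9$ the two convergence factors are about $0.362$ and $0.625$.

For the Toeplitz example of [9] with $P=I$, Gershgorin's theorem gives the intervals $[63,137]$ and $[4,36]$. Then $z_0\approx87.13+2.42i$, $z_\infty\approx-2.76-19.29i$ and $|u|\approx0.063$. The shifts $\alpha=11$ and $\beta=260$ of [9] give $|c_1|\approx0.076$ and $|c_2|\approx0.173$. Here (4.3) fails, so we do not claim that (4.2) is optimal. Still, its factor is below $0.18$ for every order, compared with the spectral radius of about $0.315$ reported in [9] for the same two matrices $\alpha I+W$ and $\beta I+T$.

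### 4.2 Example 2: alternating directions with $g$ terms

**Theorem 5.** *Let $A=W_1+\dots+W_g$, where $g\ge2$ and all spectra lie in $[a,a']$ with $0<a<a'$. Let a sweep consist of one step for each $W_j$ in turn. Put $\kappa=a'/a$, and let $q\in(0,1)$ solve*
$$\frac{q^{-g}-q^g}{q^{-1}-q}=g\,\frac{\kappa+1}{\kappa-1}. \tag{4.4}$$
*Then $\rho^\circ=q^g$, and $\rho=\rho^\circ$ when all shifts equal*
$$\alpha=\frac{a+a'}2\left(\frac{g(1-q^2)}{1-q^{2g}}-1\right).$$

*Proof.* The left side of (4.4) decreases from $\infty$ to $g$ on $(0,1)$, so $q$ is unique. Put $c=(a+a')/2$ and $h=(a'-a)/2$. Equation (4.4) says that
$$h^2\sum_{l=1}^gq^{2l}\sum_{l=1}^gq^{-2l}=g^2c^2 .$$
Here $\ker L$ is given by $\sum_jy_j=0$. We identify matrices in block $0$ with Gram matrices and forms on this space. Note that
$$\operatorname{Re}\big(C_j^+s\,\overline{C_j^-s}\big)=h^2|x|^2-|y_j-cx|^2 .$$

For the lower bound, set $\eta_l=c-gc\,q^{-2l}/\sum_{i=1}^gq^{-2i}$ for $1\le l\le g$, and extend this sequence periodically. Then
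$$\sum_{l=1}^g\eta_l=0,\qquad\sum_{l=1}^gq^{2l}\big(h^2-(\eta_l-c)^2\big)=0 .$$
Let $s_t\in\ker L$ have entries $x=q^t$ and $y_j=\eta_{t-j}q^t$. Put $G_t^0=\sum_{l>t}s_ls_l^*$, with all other blocks zero. At step $t$ we have $j\equiv t\pmod g$, and the second identity shows that $\mathcal C(G_t)$ is diagonal. So (3.1) holds with $r=q^g$ for all shifts.

For the upper bound, take $p\in(q,1)$. Before a step with index $j$, use the weights $w_{j+l}=p^{-2l}$, $0\le l<g$, with cyclic indices. Define $H$ by $H^l=w_l$ for $l\ge1$ and by the form
$$H^0(s)=\sum_lw_l\big(|y_l-cx|^2-h^2|x|^2\big).$$
For fixed $x$, the minimum of $H^0$ on $\ker L$ is
$$\Big(g^2c^2\big/\textstyle\sum_lw_l^{-1}-h^2\sum_lw_l\Big)|x|^2 .$$
So $H\succ0$. Let $H'$ be obtained by changing $w_j=1$ to $p^{-2g}$. It is $p^{-2}$ times the matrix $H$ for the next index, so $H'\succ0$ as well.

Let $\Sigma$ and $\Sigma'$ be the positive definite forms on $\mathbb C^2$ obtained by minimizing $H^0$ and $H'^{\,0}$ over $s\in\ker L$ with $C_js$ fixed. Then
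$$\Sigma'-\Sigma=-\frac{p^{-2g}-1}{2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H'-H=\mathcal C^*(\Sigma'-\Sigma).$$
Thus $(H,H')$ is a link provided that $H-\mathcal C^*(\Sigma)\succeq0$. In block $0$ this holds by construction. In block $j$ it means $\pi_\theta^*\Sigma\pi_\theta\le1$.

At $p=q$, the form $H^0$ vanishes at a vector with $x=1$ and $y_j=c-gc/\sum_lw_l^{-1}=-\alpha$. For this vector $C_js$ is proportional to $\pi_\theta$, where $\theta^2=(a'+\alpha)/(a+\alpha)$. By continuity, $\pi_\theta^*\Sigma\pi_\theta\to0$ as $p\downarrow q$.

So for $p$ near $q$ we have links, and one sweep multiplies $H$ by $p^{-2g}$. Lemma 1 and Theorem 2 give $\rho\le p^g$. Letting $p\downarrow q$ completes the proof. $\square$

For $g=2$ this gives the Peaceman–Rachford values [17], namely $\alpha=\sqrt{aa'}$ and $\rho=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. For fixed $g$ and $\kappa\to\infty$, expanding (4.4) gives
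$$-\log\rho^\circ\sim\frac g{\sqrt{g^2-1}}\sqrt{\frac{12}\kappa}.$$

## 5 Concluding Remarks

For systems of the form (2.1) and a prescribed schedule of real definite shifts, the search for the best splitting method is a convex problem whose size does not depend on the order of the matrices. One side of the duality yields a short recurrence, and the other yields matrices on which no admissible method does better. For complex symmetric systems with alternating solves, two constant shifts suffice. Under condition (4.3), the explicit iteration (4.2) is optimal.

These are worst-case statements over all orders and all matrices with the given spectral bounds. Particular systems, such as commuting ones, may be solved much faster. We have not treated complex or randomly chosen shifts, inexact inner solves, or rounding errors. The numbers in Section 4 are evaluations of the formulas and not results of experiments.
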